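# Families of CVaR norms versus linear-size formulations: tight bounds beyond face counting

Claude

*Autonomous unpublished manuscript*

**Abstract** The CVaR norm (or largest-$k$ norm) on $\mathbb R^n$ has a linear programming (LP) formulation with $O(n)$ inequalities. This paper studies how the size grows when several CVaR norms are used together. For any $d\ge3$ fixed distinct confidence levels, however close to one another, and all sufficiently large $n$, the smallest LP for their joint epigraph has $\Theta(n\log d)$ inequalities, with absolute constants. The main result is the lower bound. It remains valid when $p$-th order cone constraints ($1<p<\infty$) of any dimension are allowed. For LPs, it also holds for a single mixture of the norms, with suitable weights that depend on $n$. Consequently, the face-counting bound, which is tight for the standard permutahedron, is not tight for all permutahedra: we exhibit one with $2^{O(n)}$ faces and extension complexity $\Theta(n\log\log\log n)$. In contrast, the largest-$k$ norms for all $k\le n^{1/72}$ can be represented simultaneously with $O(n)$ inequalities.

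**Keywords** CVaR norm · Ordered weighted norm · Permutahedron · Extension complexity · Linear programming (LP) · $p$-th order cone programming

**Mathematics Subject Classification** 52B05 · 52B12 · 90C05 · 90C25 · 90C60

## 1 Introduction

A polyhedral norm is convenient in optimization when it can be inserted into an LP at about the cost of the $\ell_1$-norm. Gotoh and Uryasev [9] study two such families and their duals as substitutes for $\ell_p$-norms. One is the CVaR norm [14]. The other is the deltoidal norm, a mixture of the two extreme CVaR norms. They anticipate that richer parametrized families will be developed.

The natural way to enrich these families is to use $d$ CVaR norms at once. Repeating the minimization formula of [15] for each confidence level costs $O(nd)$ inequalities. Goemans [8] showed that the sorting networks of [1] give an LP of size $O(n\log n)$ for the permutahedron; see [10] for signed permutations.

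For a lower bound, [8] observes that a polyhedron with $N$ inequalities has at most $2^N$ nonempty faces. Counting has recently been applied to semidefinite lifts as well [3]. Suppose the levels cut the $n$ sorted coordinates into groups of sizes $n_0,\dots,n_d$. Then counting and dimension give a lower bound of order

$$n+\log\frac{n!}{n_0!\cdots n_d!}.\tag{1}$$

There are good reasons to expect (1) to be the true size. It is correct for one level and for all $n$ levels. It is also the order of the number of comparisons needed to select the corresponding order statistics [5]. If it were correct in general, arbitrarily many levels could be placed close together, or far out in the tail, at a bounded cost per coordinate. We therefore ask the following.

**Q.1.** For $d$ given confidence levels and large $n$, what is the smallest LP representing the $d$ CVaR norms together? Do nonlinear conic constraints reduce the size?

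**Q.2.** Is (1) the right order for every single mixture of CVaR norms, or for every permutahedron?

The deltoidal norm uses $k=1$, and the choice recommended in [9] for the $\ell_p$-norm is $k=n^{1/p}$. For $p>1$, neither corresponds to a fixed confidence level. This suggests a third question.

**Q.3.** Does the answer change when $k$ is much smaller than $n$?

Our main contribution is a lower-bound method that does not count faces. It shows that the answer to Q.1 is of order $n\log d$ wherever the fixed levels are located, and it answers Q.2 in the negative. The dimension required is doubly exponential in $d$. We also answer Q.3 affirmatively, by representing $n^{1/72}$ levels with $O(n)$ inequalities. Comparator networks cannot achieve this, since selecting the $m$ largest of $n$ numbers requires at least $(n-m)\lceil\log_2(m+1)\rceil$ comparators (Alekseyev; see [11, Sect. 5.3.4]).

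The paper is organized as follows. Section 2 gives the definitions and the lower bounds. Section 3 gives the LP formulations and the resulting tight bounds. Section 4 discusses applications, and Sect. 5 concludes. The proofs are collected in the Appendix.

## 2 Lower Bounds for Several CVaR Norms

### 2.1 CVaR Norms, Their Mixtures and Their Formulations

Let $[n]:=\{1,\dots,n\}$ and $[u]^+:=\max\{u,0\}$. We write $A+j$ for $A\cup\{j\}$, and $\mathbf 1_A$ for the indicator vector of $A$. Inclusion $\subset$ allows equality. For $\boldsymbol x\in\mathbb R^n$ with $|x_{(1)}|\ge\dots\ge|x_{(n)}|$, let

$$T_k(\boldsymbol x):=|x_{(1)}|+\dots+|x_{(k)}|.$$

This is the CVaR norm with confidence level $\alpha=1-k/n$. We call $k$ its *level*.

**Definition 1** (*Joint epigraph and mixtures*) For a nonempty $S\subset[n]$ with $|S|=d$, let

$$E_S:=\{(\boldsymbol x,\boldsymbol t)\in\mathbb R^n\times\mathbb R^S:\ T_k(\boldsymbol x)\le t_k,\ k\in S\}.$$

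For positive weights $\lambda=(\lambda_k)_{k\in S}$, let $E_{S,\lambda}$ be the epigraph of the norm

$$\sum_{k\in S}\lambda_kT_k(\boldsymbol x)=\sum_{i=1}^n w_i|x_{(i)}|,\qquad w_i:=\sum_{k\in S,\,k\ge i}\lambda_k .$$

The *permutahedron* $\Pi_{S,\lambda}$ is the convex hull of the permutations of $\boldsymbol w$.

**Definition 2** (*Formulation*) A formulation of *size* $N$ represents a set as an affine image of

$$\{\boldsymbol z:\ \boldsymbol G\boldsymbol z=\boldsymbol g,\quad L_\rho(\boldsymbol z)\in K_\rho,\ \rho\in[N]\},$$

where the $L_\rho$ are affine maps and the $K_\rho$ are finite-dimensional closed convex cones. It has *height* at most $h$ if every chain of nonempty faces of each $K_\rho$ has at most $h$ strict inclusions. It is an LP if $K_\rho=\mathbb R_+$ for every $\rho$. The *extension complexity* $\operatorname{xc}(\cdot)$ is the least size of an LP formulation.

An LP has height 1. A $p$-th order cone with $1<p<\infty$ has height 2, whatever its dimension. Any closed convex cone in $\mathbb R^h$ has height at most $h$. Since $E_{S,\lambda}$ is a linear image of $E_S$, we have $\operatorname{xc}(E_{S,\lambda})\le\operatorname{xc}(E_S)$.

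Our analysis is based on the matrix

$$M(A,B):=\min\{|A|,|B|\}-|A\cap B|=\min\{|A\setminus B|,|B\setminus A|\},\qquad A,B\subset[n].\tag{2}$$

It vanishes exactly when $A$ and $B$ are *comparable*, i.e., one contains the other. For $|B|\in S$, it is the slack of the valid inequality $\sum_{i\in B}x_i\le t_{|B|}$ at the point

$$\boldsymbol p_A:=\big(\mathbf 1_A,(\min\{|A|,k\})_{k\in S}\big)\in E_S.$$

The following estimate limits what face counting can prove.

**Lemma 1** *Each of $E_S$, $E_{S,\lambda}$ and $\Pi_{S,\lambda}$ has at most $4^d\,9^n\,3^{\sum_{k\in S}k}$ nonempty faces.*

See "Proof of Lemma 1" in the Appendix.

### 2.2 The Lower Bound for Separated Levels

**Definition 3** (*Separated levels*) Let $R,h\ge1$ be integers. The set $S$ is *$(R,h)$-separated* if there is an integer $g\ge1$ with

$$\left(3h^2R^2\,n/g\right)^{2^R}\le g/2\tag{3}$$

such that $S$ contains $R+1$ levels at pairwise distance at least $g$, either all in $[1,n/2]$ or all in $[n/2,n-1]$.

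For fixed $R$ and $h$, condition (3) holds for large $n$ whenever $g=n^{1-o(1)}$. The levels may thus occupy a vanishing fraction of $[n]$. The next two propositions are the main results.

**Proposition 1** *If $S$ is $(R,h)$-separated, then every formulation of $E_S$ of height at most $h$ has size at least*

$$\frac{n\ln(R+1)}{8h^2}.$$

**Proposition 2** *If $S$ is $(R,1)$-separated, then there are positive weights $\lambda$ such that*

$$\operatorname{xc}(E_{S,\lambda})\ \ge\ \operatorname{xc}(\Pi_{S,\lambda})\ \ge\ \frac{n\ln(R+1)}{8}.$$

*Specifically, number the $R+1$ levels of Definition 3 in increasing order of $\min\{k,n-k\}$. Give the $\tau$-th of them the weight $\mu_\tau:=n^{-3^{\tau+1}}$, and give every other level of $S$ the weight $\mu_{R+1}$.*

See "Proof of Proposition 1" and "Proof of Proposition 2" in the Appendix.

Both proofs rest on two lemmas. The first builds, for many coordinates $j$, a chain of sets that hides $j$ from almost all constraints. At each step of the chains, a constraint can detect only $h$ coordinates. A lattice has height at most $h$ if its chains have at most $h$ strict steps.

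**Lemma 2** *Assume (3) and $N\le nR$. Let $0\le m_0<\dots<m_R\le n/2$ be integers with $m_\tau-m_{\tau-1}\ge g$. For $\rho\in[N]$ and $\tau\in[R]$, let $F_{\rho\tau}$ be a nondecreasing map from the subsets of $[n]$ to a lattice of height at most $h$.*

*Then there is a set $J\subset[n]$ with $|J|\ge n/4$, and for each $j\in J$ a chain*

$$B_j^0\subset B_j^1\subset\dots\subset B_j^R\subset[n]\setminus\{j\},\qquad |B_j^\tau|=m_\tau,$$

*such that, for each pair $(\rho,\tau)$, the inequality*

$$F_{\rho\tau}(B_j^{\tau-1}+j)\le F_{\rho\tau}(B_j^\tau)\tag{4}$$

*fails for at most $h$ elements $j\in J$.*

The second lemma supplies the logarithm. Intervals in it are nonempty intervals of integers.

**Lemma 3** *Let $J$ be a finite set. For $j\in J$ and $\rho\in[N]$, let $I_{j\rho},\Theta_{j\rho}\subset[R]$ with $|\Theta_{j\rho}|\le h$. Suppose that*

*(i) for each $(\rho,\tau)$, at most $h$ elements $j$ satisfy $\tau\in I_{j\rho}$;*

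*(ii) for each $j$ and each interval $[a,b]\subset[R]$, there is a $\rho$ with $[a,b]\subset I_{j\rho}$ and $[a,b]\cap\Theta_{j\rho}\neq\emptyset$.*

*Then $N\ge|J|\ln(R+1)/(2h^2)$.*

See "Proof of Lemma 2" and "Proof of Lemma 3" in the Appendix.

*Remark 1* Lemma 2 iterates the "own subset" argument for cover-free families [6]. The count in Lemma 3 is of the kind used for two-step range queries [2]. Lengths of chains of faces were used as an obstruction to conic lifts in [16].

## 3 LP Formulations and Tight Bounds

### 3.1 Two Formulations

The *nonnegative rank* $\operatorname{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. Let $M_S$ be the submatrix of (2) formed by the columns with $|B|\in S$. The standard argument of Yannakakis [18] takes the following form.

**Lemma 4** *We have $\operatorname{xc}(E_S)\le\operatorname{rank}_+(M_S)+2n+d$.*

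The first formulation shows that the order of the lower bounds is attained.

**Proposition 3** *There is an absolute constant $C$ such that $\operatorname{xc}(E_S)\le Cn\ln(d+1)$ for every nonempty $S\subset[n]$.*

The second shows that some separation of the levels is necessary in Propositions 1 and 2.

**Proposition 4** *For $1\le m\le n$, we have $\operatorname{xc}(E_{[m]})\le40n+O(m^{72})$.*

See "Proof of Lemma 4," "Proof of Proposition 3" and "Proof of Proposition 4" in the Appendix.

*Remark 2* Both constructions share rank-one terms between distant parts of a matrix and absorb the cross terms in positive slack. This idea is due to Shitov and is developed in [12]. Proposition 4 is in the spirit of Uhlig's mass production of Boolean functions [17]. It uses the grid quorums of [13], and mutually orthogonal masks analogous to those in the codes of [4].

### 3.2 The Size for Given Confidence Levels

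**Corollary 1** *Fix $h\ge1$ and $d\ge3$ distinct numbers $\alpha_1,\dots,\alpha_d\in(0,1)$. Let $S=\{\lceil n(1-\alpha_i)\rceil:i\in[d]\}$. For all sufficiently large $n$,*

$$\frac n8\ln\frac d2\ \le\ \max_{\lambda>0}\operatorname{xc}(E_{S,\lambda})\ \le\ \operatorname{xc}(E_S)\ \le\ Cn\ln(d+1),$$

*and every formulation of $E_S$ of height at most $h$ has size at least $n\ln(d/2)/(8h^2)$. With a larger absolute constant $C$, the same holds after any levels $k\le n^{1/72}$ are added to $S$.*

Indeed, at least $\lceil d/2\rceil$ of the levels lie on one side of $n/2$, and their gaps grow linearly in $n$. Thus Propositions 1 and 2 apply with $R=\lceil d/2\rceil-1$. For the last statement, combine the formulations of Propositions 3 and 4.

*Example 1* Let $\alpha_i=1-2^{-i}$, and let $n$ be a multiple of $2^d$. The levels sum to less than $n$. By Lemma 1, face counting cannot give a bound above $5n+2d$. The true size is nevertheless of order $n\log d$ for large $n$. □

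The number of levels may also grow with $n$.

**Corollary 2** *Let $g=\lfloor n/\log_2n\rfloor$, $R=\lfloor\frac12\log_2\log_2n\rfloor$ and $S=\{g,2g,\dots,(R+1)g\}$. Let $\lambda$ be as in Proposition 2. As $n\to\infty$, both $E_{S,\lambda}$ and $\Pi_{S,\lambda}$ have $2^{O(n)}$ faces and extension complexity $\Theta(n\log\log\log n)$.*

Here $2^R\le\sqrt{\log_2n}$, so the left-hand side of (3), with $h=1$, is $n^{o(1)}$. Propositions 2 and 3 give the size. The levels sum to $o(n)$, so Lemma 1 gives the number of faces. By [5], this norm can be evaluated with $O(n)$ comparisons and arithmetic operations, although it has no LP of linear size.

**Corollary 3** *If $m\le n^{1/72}$, then $\operatorname{xc}(E_{[m]})=O(n)$. If $m=n^{1-o(1)}$, then $\operatorname{xc}(E_{[m]})/n\to\infty$.*

For the second statement, apply Proposition 1 with any fixed $R$ and $g=\lfloor\min\{m,n/2\}/(R+1)\rfloor$.

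## 4 Applications in Optimization

### 4.1 Families with Parameters in the Objective

One motivation in [9] is to calibrate a norm by parametric LP, for which the weights should enter only the objective. Suppose that a polyhedron $Q$ with $N$ inequalities and linear functions $f_k$ satisfy

$$\min_{\boldsymbol z}\Big\{\sum_{k\in S}\lambda_kf_k(\boldsymbol x,\boldsymbol z):(\boldsymbol x,\boldsymbol z)\in Q\Big\}=\sum_{k\in S}\lambda_kT_k(\boldsymbol x)\quad\text{for all }\boldsymbol x\text{ and all }\lambda\ge0.$$

Taking unit vectors for $\lambda$ shows that $f_k\ge T_k$ on $Q$. Taking $\lambda=(1,\dots,1)$ shows that all these bounds are attained simultaneously. Adding the $d$ inequalities $t_k\ge f_k$ therefore gives a formulation of $E_S$. Conversely, any LP for $E_S$ provides such a $Q$. For $d\ge3$ fixed confidence levels and large $n$, the smallest parametric model thus has size $\Theta(n\log d)$.

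### 4.2 Several CVaR Constraints

Let $\boldsymbol x$ be a vector of losses in $n$ equally likely scenarios. Let $\tilde T_k(\boldsymbol x)$ be the sum of its $k$ largest components, without absolute values, so that $\tilde T_k/k$ is its CVaR. Consider the constraints $\tilde T_k(\boldsymbol x)\le t_k$, $k\in S$, in which the bounds $t_k$ are variables.

The proof of Proposition 1 uses only the points $\boldsymbol p_A$ and the inequalities $\sum_{i\in B}x_i\le t_{|B|}$, so it applies unchanged. The upper bounds carry over through the representation

$$\boldsymbol x=\boldsymbol y+c\mathbf 1_{[n]},\qquad\boldsymbol y\ge\mathbf 0,\qquad\big(\boldsymbol y,(t_k-ck)_{k\in S}\big)\in E_S .$$

Hence, in the setting of Corollary 1, these constraints also have optimal size $\Theta(n\log d)$.

## 5 Concluding Remarks

The answers to the questions of the introduction are as follows.

**Q.1** *What is the smallest formulation of $d$ CVaR norms?*

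**A.** For $d\ge3$ fixed confidence levels and large $n$, it has size $\Theta(n\log d)$. Cones of bounded height save at most a constant factor.

**Q.2** *Does face counting give the size of every mixture?*

**A.** No. There are mixtures and permutahedra for which it gives $O(n)$, while the size is $\Theta(n\log\log\log n)$.

**Q.3** *Does the answer change for small $k$?*

**A.** Yes. All levels up to $n^{1/72}$ together cost $O(n)$.

These results are asymptotic, and the constants are too large for computational use. Two questions remain open. We do not know whether Proposition 2 holds with weights independent of $n$. We also do not know whether the exponent $1/72$ can be replaced by every exponent below one.

## Appendix: Proof of Propositions

### Proof of Lemma 1

The cone $E_S$ is described by the inequalities $\sum_{i\in B}\pm x_i\le t_{|B|}$ with $|B|\in S$. Those that are tight at a point are determined by the following data:

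- the signs of the $x_i$, with at most $3^n$ possibilities;
- the levels with $t_k=T_k(\boldsymbol x)$, and the ties among the thresholds $|x_{(k)}|$, $k\in S$, with at most $4^d$ possibilities;
- the comparisons of the $|x_i|$ with these thresholds.

Record the comparisons in decreasing order of $k$. The first threshold has at most $3^n$ outcomes. After level $k$, only the fewer than $k$ coordinates strictly above $|x_{(k)}|$ need a further comparison. This gives the bound for $E_S$.

A linear image has no more faces, which covers $E_{S,\lambda}$. The nonempty faces of the dual unit ball correspond to distinct nonempty faces of $E_{S,\lambda}$. Finally, $\Pi_{S,\lambda}$ is the face of that ball on which the sum of the coordinates is largest. □

### Proof of Lemma 2

Put $P_\tau:=[m_\tau]$, $D:=2hR^2n/g$ and $K:=1+hD\le3h^2R^2n/g$. Put $\ell_\tau:=K^{2^\tau-1}$. Then $\ell_0=1$ and $\ell_\tau=K\ell_{\tau-1}^2$, and (3) gives $\ell_R\le g/2$.

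[Step 1: a stable background] For a lattice element, let $\operatorname{ht}(\cdot)\in\{0,\dots,h\}$ be the largest number of strict steps in a chain ending at it. This function is strictly increasing. Define

$$\varphi(Y):=\sum_{\rho,\tau}\operatorname{ht}\big(F_{\rho\tau}(Y\cup P_{\tau-1})\big)\in[0,hNR].$$

Let $Z\subset[n]$ maximize $\varphi(Z)-D|Z|$. Comparison with the empty set gives $|Z|\le hNR/D\le g/2$. Set

$$G_{\rho\tau}(X):=F_{\rho\tau}(Z\cup P_{\tau-1}\cup X).$$

By maximality, $\varphi(Z\cup X)-\varphi(Z)\le D|X|$ for every $X$. Hence

$$\big|\{(\rho,\tau):G_{\rho\tau}(X)\ne G_{\rho\tau}(\emptyset)\}\big|\le D|X|.\tag{5}$$

Let $J:=[n]\setminus(Z\cup P_R)$. Since $g\le n/2$, we have $|J|\ge n/4$.

[Step 2: the exceptional elements] For $0\le j\le n$, define the join

$$\Lambda_{\rho\tau}(j):=\bigvee\big\{G_{\rho\tau}(Y):\ Y\subset J\cap[j],\ |Y|\le\ell_{\tau-1}\big\}.$$

Call $j$ *exceptional* for $(\rho,\tau)$ if $\Lambda_{\rho\tau}(j)\ne\Lambda_{\rho\tau}(j-1)$. The joins increase with $j$, so each pair has at most $h$ exceptional elements.

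Each join is reached from $G_{\rho\tau}(\emptyset)$ by adjoining at most $h$ of its terms, since we may choose each new term to increase the current join strictly. Taking the union of the corresponding sets $Y$, we obtain a set $Y_{\rho\tau}(j)\subset J\cap[j]$ with

$$|Y_{\rho\tau}(j)|\le h\ell_{\tau-1},\qquad G_{\rho\tau}(Y_{\rho\tau}(j))\ge\Lambda_{\rho\tau}(j).\tag{6}$$

[Step 3: hiding $j$] Fix $j\in J$. We construct sets $\emptyset=X^0\subset\dots\subset X^R\subset J\cap[j-1]$ with $|X^\tau|+1\le\ell_\tau$. Obtain $X^\tau$ from $X^{\tau-1}$ by adding $Y_{\rho\tau}(j-1)$ for every $\rho$ with $G_{\rho\tau}(X^{\tau-1}+j)\ne G_{\rho\tau}(\emptyset)$. By (5) and (6),

$$|X^\tau|+1\le\ell_{\tau-1}+D\ell_{\tau-1}\cdot h\ell_{\tau-1}\le\ell_\tau .$$

If $j$ is not exceptional for $(\rho,\tau)$, then

$$G_{\rho\tau}(X^{\tau-1}+j)\le G_{\rho\tau}(X^\tau).\tag{7}$$

This is clear when the left-hand side equals $G_{\rho\tau}(\emptyset)$. Otherwise, the left-hand side is at most $\Lambda_{\rho\tau}(j)=\Lambda_{\rho\tau}(j-1)$, and (6) applies because $Y_{\rho\tau}(j-1)\subset X^\tau$.

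[Step 4: the chain] Let $B_j^0:=P_0$. For $\tau\ge1$, choose $B_j^\tau$ of size $m_\tau$ with

$$Z\cup P_{\tau-1}\cup X^\tau\ \subset\ B_j^\tau\ \subset\ Z\cup P_\tau\cup X^\tau.$$

This is possible because the left-hand set has at most $m_{\tau-1}+g\le m_\tau$ elements, and the right-hand set has at least $m_\tau$. The sets $B_j^\tau$ are nested and avoid $j$. If $j$ is not exceptional for $(\rho,\tau)$, then (7) gives

$$F_{\rho\tau}(B_j^{\tau-1}+j)\le G_{\rho\tau}(X^{\tau-1}+j)\le G_{\rho\tau}(X^\tau)\le F_{\rho\tau}(B_j^\tau).\qquad\square$$

### Proof of Lemma 3

Give weight $1/\ell$ to each interval of $[R]$ with $\ell$ elements. By Chebyshev's sum inequality, the total weight is

$$\sum_{\ell=1}^R\frac{R-\ell+1}{\ell}\ \ge\ \frac{R+1}2\sum_{\ell=1}^R\frac1\ell\ \ge\ \frac R2\ln(R+1).$$

At most $\ell$ intervals with $\ell$ elements contain a given point. The intervals that lie in $I_{j\rho}$ and meet $\Theta_{j\rho}$ therefore have total weight at most $h|I_{j\rho}|$. Using (ii) and then (i),

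$$|J|\,\frac R2\ln(R+1)\le h\sum_{j,\rho}|I_{j\rho}|\le h^2NR.\qquad\square$$

### Proof of Proposition 1

Consider a formulation of size $N$. We may assume $N\le nR$, since otherwise the bound holds. For each $A\subset[n]$, fix a feasible point $\boldsymbol z_A$ whose image is $\boldsymbol p_A$, and let $U_\rho(A):=L_\rho(\boldsymbol z_A)\in K_\rho$. Let $\Phi_\rho(B)$ be the smallest face of $K_\rho$ containing $U_\rho(A')$ for all $A'$ comparable with $B$. We claim that

$$|B|\in S\text{ and }M(A,B)>0\quad\Longrightarrow\quad U_\rho(A)\notin\Phi_\rho(B)\text{ for some }\rho.\tag{8}$$

Let $\bar{\boldsymbol z}$ be the average of the $\boldsymbol z_{A'}$ over the sets $A'$ comparable with $B$. Then $\Phi_\rho(B)$ is the smallest face containing $L_\rho(\bar{\boldsymbol z})$, so this point lies in its relative interior. If (8) failed, the point $\bar{\boldsymbol z}+\varepsilon(\bar{\boldsymbol z}-\boldsymbol z_A)$ would be feasible for small $\varepsilon>0$. At its image, the valid inequality $\sum_{i\in B}x_i\le t_{|B|}$ would have slack $-\varepsilon M(A,B)<0$. This proves (8).

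From now on we use only (8). Complementing all sets preserves $M$ and replaces each level $k$ by $n-k$. We may thus assume that the separated levels $m_0<\dots<m_R$ are at most $n/2$.

Let $F_\rho(Y)$ be the smallest face of $K_\rho$ containing $U_\rho(A)$ for all $A\subset Y$. Apply Lemma 2 with $F_{\rho\tau}:=F_\rho$ and the lattice of nonempty faces of $K_\rho$. Let $I_{j\rho}$ be the set of $\tau$ for which (4) fails. Then condition (i) of Lemma 3 holds.

Next, consider the decreasing chain of faces

$$H^0_{j\rho}:=K_\rho,\qquad H^\tau_{j\rho}:=H^{\tau-1}_{j\rho}\cap\Phi_\rho(B_j^\tau),\quad\tau\in[R].$$

They all contain the origin. Let $\Theta_{j\rho}$ be the set of $\tau$ at which the chain decreases strictly, so that $|\Theta_{j\rho}|\le h$.

To verify (ii), fix $j$ and $[a,b]$, and put $A:=B_j^{a-1}+j$. Since $M(A,B_j^b)=1$, (8) gives a $\rho$ with $U_\rho(A)\notin\Phi_\rho(B_j^b)$. If (4) held for some $\tau\in[a,b]$, we would have

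$$U_\rho(A)\in F_\rho(B_j^{\tau-1}+j)\subset F_\rho(B_j^\tau)\subset\Phi_\rho(B_j^b),$$

a contradiction. Hence $[a,b]\subset I_{j\rho}$.

Moreover, $A$ contains $B_j^\tau$ for every $\tau<a$. Thus $U_\rho(A)$ belongs to $H^{a-1}_{j\rho}$ but not to $H^b_{j\rho}$, and so $[a,b]$ meets $\Theta_{j\rho}$. Lemma 3 and $|J|\ge n/4$ complete the proof. □

### Proof of Proposition 2

For an ordering $\pi$ of $[n]$, let $A_k(\pi)$ be the set of its first $k$ elements. Define

$$s(\pi,B):=\sum_{k\in S}\lambda_kM(A_k(\pi),B),\qquad B\subset[n].$$

The vertices of $\Pi_{S,\lambda}$ are the points $\boldsymbol w^\pi=\sum_k\lambda_k\mathbf 1_{A_k(\pi)}$. By Rado's theorem, $\Pi_{S,\lambda}$ is described by the inequalities $\sum_{i\in B}y_i\le w_1+\dots+w_{|B|}$, with equality for $B=[n]$. Thus $s$ is a slack matrix of $\Pi_{S,\lambda}$. Yannakakis' theorem states that the extension complexity of a polytope of positive dimension equals the nonnegative rank of any of its slack matrices [18]; see also [7]. Hence $N:=\operatorname{rank}_+(s)=\operatorname{xc}(\Pi_{S,\lambda})$.

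The entry $s(\pi,B)$ is also the slack of the inequality $(\boldsymbol w^\pi)^\top\boldsymbol x\le t$ at the lowest point of $E_{S,\lambda}$ above $\mathbf 1_B$. An LP for the cone $E_{S,\lambda}$ may be taken to be homogeneous, by passing to recession cones. Farkas' lemma then factors $s$ with one term per inequality. Therefore $\operatorname{xc}(E_{S,\lambda})\ge N$.

It remains to bound $N$. We may assume $N\le nR\le n^2$. By reversing orderings and complementing sets, we may also assume that the separated levels are $1\le k_1<\dots<k_{R+1}\le n/2$, with $\lambda_{k_\tau}=\mu_\tau$. Write

$$s(\pi,B)=\sum_{\rho=1}^NU_\rho(\pi)V_\rho(B),\qquad U_\rho,V_\rho\ge0,\qquad\max_\pi U_\rho(\pi)=1.$$

The weights sum to at most 1. Hence $s\le n$, and consequently $V_\rho\le n$.

Set $F_{\rho\tau}(Y):=1$ if some ordering $\pi$ satisfies

$$A_{k_\tau}(\pi)\subset Y\quad\text{and}\quad U_\rho(\pi)\ge\mu_\tau/n^3,$$

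and set $F_{\rho\tau}(Y):=0$ otherwise. Apply Lemma 2 with $h=1$ and $m_\tau:=k_{\tau+1}-1$. Let $I_{j\rho}$ be the set of $\tau$ for which (4) fails. Let $\Theta_{j\rho}$ consist of the least $\tau\in[R]$ with $V_\rho(B_j^\tau)>0$, if there is one. We need only verify condition (ii) of Lemma 3.

Fix $j$ and $[a,b]$. Order $[n]\setminus\{j\}$ so that every $B_j^\tau$ is an initial segment, and obtain $\pi$ by inserting $j$ immediately after $B_j^{a-1}$. Then

$$A_{k_\tau}(\pi)=B_j^{\tau-1}+j\quad(\tau\ge a),\qquad s(\pi,B_j^\tau)=0\quad(\tau<a),\qquad s(\pi,B_j^b)\ge\mu_a .$$

Choose $\rho$ with $U_\rho(\pi)V_\rho(B_j^b)\ge\mu_a/n^2$. It follows that

$$U_\rho(\pi)\ge\mu_a/n^3,\qquad V_\rho(B_j^b)\ge\mu_a/n^2.$$

Since $U_\rho(\pi)>0$, we have $V_\rho(B_j^\tau)=0$ for $\tau<a$. Thus $[a,b]$ meets $\Theta_{j\rho}$.

Now let $\tau\in[a,b]$. As $\mu_a\ge\mu_\tau$, the ordering $\pi$ shows that $F_{\rho\tau}(B_j^{\tau-1}+j)=1$. Suppose that (4) holds. Then some $\pi'$ satisfies $A_{k_\tau}(\pi')\subset B_j^\tau\subset B_j^b$ and $U_\rho(\pi')\ge\mu_\tau/n^3$. Hence

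$$s(\pi',B_j^b)\ge U_\rho(\pi')V_\rho(B_j^b)\ge\mu_\tau^2/n^5.$$

On the other hand, the levels $k\le k_\tau$ contribute nothing to $s(\pi',B_j^b)$, and every other level has weight at most $\mu_{\tau+1}=\mu_\tau^3$. Since $\mu_\tau\le n^{-9}$,

$$s(\pi',B_j^b)\le n^2\mu_\tau^3\le\mu_\tau^2/n^7,$$

a contradiction. Therefore $[a,b]\subset I_{j\rho}$, and Lemma 3 gives $N\ge n\ln(R+1)/8$. □

### Proof of Lemma 4

Let $M_S(A,B)=\sum_{\rho=1}^NU_\rho(A)V_\rho(B)$ be a nonnegative factorization. Consider the system

$$-\boldsymbol y\le\boldsymbol x\le\boldsymbol y,\qquad\boldsymbol u\ge\mathbf 0,\qquad\boldsymbol t'\le\boldsymbol t,\qquad t'_{|B|}-\sum_{i\in B}y_i=\sum_\rho u_\rho V_\rho(B)\quad(|B|\in S).$$

It has $N+2n+d$ inequalities, and redundant equations may be discarded. Every solution satisfies $T_k(\boldsymbol x)\le t_k$ for $k\in S$.

Conversely, let $(\boldsymbol x,\boldsymbol t)\in E_S$. Write $\boldsymbol y:=|\boldsymbol x|=\sum_A\nu_A\mathbf 1_A$, where $\nu_A\ge0$ and the sets $A$ form a chain. Then $\boldsymbol u:=\sum_A\nu_AU(A)$ and $t'_k:=\sum_A\nu_A\min\{|A|,k\}=T_k(\boldsymbol x)$ satisfy the system. □

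### Proof of Proposition 3

Let $s$ be the least power of two exceeding $d$. Split $[n]$ into $\lceil n/(s-1)\rceil$ blocks $Q$ of at most $s-1$ elements. Put $c(A):=|\{k\in S:k\le|A|\}|$. For $|B|\in S$, we have $|A|<|B|$ if and only if $c(A)<c(B)$.

Define $\psi(u,v):=[u]^+$ for $v<0$, and $\psi(u,v):=[-u]^+$ for $v\ge0$. By (2),

$$M_S(A,B)=\sum_Q\Big\{M(A\cap Q,B\cap Q)+\psi\big(|A\cap Q|-|B\cap Q|,\ c(A)-c(B)\big)\Big\}.$$

By Lemma 4, it suffices to show that both terms in braces have nonnegative rank $O(s\log s)$.

[The first term] Following [8], pass the indicator vectors of $A\cap Q$ and $B\cap Q$ through a sorting network with $O(s\log s)$ comparators [1]. A comparator raises their inner product by one if its two inputs read $(1,0)$ in one vector and $(0,1)$ in the other. Otherwise it leaves the inner product unchanged. The total increase is $M(A\cap Q,B\cap Q)$. This gives two nonnegative rank-one terms per comparator.

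[The second term] Let $\Omega:=\{0,\dots,s-1\}^2$. Fix $(\beta,b)\in\Omega$, and write $u=\alpha-\beta$ and $v=a-b$ for $(\alpha,a)\in\mathbb Z^2$. We express $\psi(u,v)$ on $\Omega$ as a nonnegative combination of at most $60s\log_2s$ nonnegative functions that do not depend on $(\beta,b)$.

For $e=1,2,4,\dots,s$, an *$e$-cell* is a square of the partition of $\mathbb Z^2$ into translates of $\{0,\dots,e-1\}^2$ by $e\mathbb Z^2$. Call a function on a cell *simple* if it is the sum of

- a nonnegative function of $\alpha$, and
- a nonnegative function that is affine in $\alpha$ for each fixed $a$.

The simple functions on an $e$-cell form a cone with at most $3e$ generators. Modulo the shift $(10e,-10e)$, the $e$-cells of $\Omega$ fall into at most $20s/e$ classes. Let $\mathcal C_e$ be the cone of functions that have this period and are simple on every $e$-cell. Its restriction to $\Omega$ thus has at most $60s$ generators.

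Put $\omega(u,v):=|u|-\psi(u,v)=[-u]^++u\,1[v\ge0]$. This is nonnegative, and it vanishes unless $|u|\le|u+v|$. Let $\Sigma_e$ be the union of the $e$-cells that contain a point with $u+v=0$. Then $\Sigma_e\subset\Sigma_{2e}$, and $|u+v|\le2e-2$ on $\Sigma_e$. With $H:=5e$, define

$$f_e:=1_{\Sigma_e}\cdot\Big\{\operatorname{dist}(u,H\mathbb Z)-\sum_{i\in\mathbb Z}\omega(u-iH,v+iH)\Big\}.$$

The function $f_e$ has period $(H,-H)$. We have $f_s=\psi$ on $\Omega$, and $f_1=1_{\Sigma_1}\operatorname{dist}(u,5\mathbb Z)\in\mathcal C_1$. By telescoping, it remains to show that $f_{2e}-f_e$ is simple on each $e$-cell. It vanishes outside $\Sigma_{2e}$, which leaves two cases.

[Case 1: the cell lies in $\Sigma_e$] Here

$$f_{2e}-f_e=\Delta(u)+\sum_{i\text{ odd}}\omega(u-iH,v+iH),\qquad\Delta(u):=\operatorname{dist}(u,2H\mathbb Z)-\operatorname{dist}(u,H\mathbb Z)\ge0.$$

A summand is affine in $\alpha$ for each $a$ unless $u':=u-iH$ has a zero on the cell. This happens for at most one $i$. In that event $|u'|<e$ and $\Delta(u)=H-2|u'|\ge3e$. The sum of $\Delta$ and that summand is then

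$$\big(\Delta(u)-e+[-u']^+\big)+\big(e+u'\,1[v+iH\ge0]\big),$$

which is simple.

[Case 2: the cell lies in $\Sigma_{2e}\setminus\Sigma_e$] Here $f_e=0$. If all the $\omega$-terms of $f_{2e}$ vanish on the cell, then $f_{2e}$ is a nonnegative function of $\alpha$.

Otherwise, for some even $i$, the value $u':=u-iH$ satisfies $|u'|\le4e-2$ at one point of the cell, and hence $|u'|<H$ throughout. All other $\omega$-terms then vanish, and $f_{2e}=\psi(u',v')$ with $v':=v+iH$. The point $u'=v'=0$ lies on the line $u+v=0$, so it is not in the cell. Thus $u'$ or $v'$ has a constant nonzero sign on the cell. Accordingly, $\psi(u',v')$ is affine in $\alpha$ for each $a$, or it depends only on $\alpha$. □

### Proof of Proposition 4

On the rows with $|A|>m$, we have $M_{[m]}(A,B)=|B\setminus A|$, which has nonnegative rank at most $n$. By Lemma 4, it suffices to bound the nonnegative rank of $M$ on sets of size at most $m$ by $37n+O(m^{72})$.

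Let $\ell$ be a power of two with $64m^3\le\ell<128m^3$, and put $q:=\ell^3$. We use the field $\mathbb F_q$ as an index set, and identify it with $[\ell]^3$ by an arbitrary bijection.

[Step 1: inner products that tolerate erasures] Assign the rows of a normalized Hadamard matrix of order $q$ independently and uniformly to three classes. Let $P_0,P_1,P_2$ be the orthogonal projections onto their spans. By Hoeffding's inequality, an entry of $P_i-I/3$ exceeds $1/\ell$ in absolute value with probability at most $2e^{-2\ell}$. Since $6q^2e^{-2\ell}<1$, we can fix an assignment for which no entry does. The class of $P_0$ then consists of $r\ge q/4$ orthonormal vectors $f^1,\dots,f^r$ with entries $\pm q^{-1/2}$.

Let $\Gamma\subset\mathbb F_q$ with $|\Gamma|\le m^2$. In the $\ell_\infty$ operator norm, $(P_1)_{\Gamma\Gamma}$ has an inverse of norm at most 6, and $(P_1)_{\cdot\Gamma}$ has norm at most $1/2$. Therefore

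$$\xi^c:=f^c-(P_1)_{\cdot\Gamma}\big((P_1)_{\Gamma\Gamma}\big)^{-1}f^c_\Gamma$$

vanishes on $\Gamma$ and satisfies $\|\xi^c\|_\infty\le4/\sqrt q$. Define $\eta^c$ in the same way from $P_2$ and a second set $\Gamma'$. The ranges of the three projections are orthogonal, so

$$\langle\xi^c,\eta^{c'}\rangle=\delta_{cc'}\quad\text{for all choices of }\Gamma\text{ and }\Gamma'.\tag{9}$$

[Step 2: blocks and hashing] Let $\mathcal V$ be the set of the $q^3$ polynomials of degree at most two over $\mathbb F_q$. Put $s:=\lceil n/(q^3r)\rceil$, and enlarge the ground set to $\mathcal V\times[r]\times[s]$. Its size is $n':=q^3rs\le n+q^4$. Let $A_v\subset[r]\times[s]$ be the part of $A$ in block $v$, and let $\hat A:=\{v:A_v\neq\emptyset\}$.

Call $\rho\in\mathbb F_q$ *good* for $A$ if $v\mapsto v(\rho)$ is injective on $\hat A$. Let $g_\rho(A)$ be the indicator of this event. Distinct polynomials agree at no more than two points, so fewer than $m^2$ indices are bad.

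Use the bad indices of $A$ as $\Gamma$, and those of $B$ as $\Gamma'$. With $\boldsymbol e_i$ the unit vectors of $\mathbb R^s$, put

$$\boldsymbol\xi_{\rho v}:=\sum_{(c,i)\in A_v}\xi^c_\rho\,\boldsymbol e_i,\qquad\boldsymbol\eta_{\rho v'}:=\sum_{(c,i)\in B_{v'}}\eta^c_\rho\,\boldsymbol e_i .$$

The first vector depends only on $A$, and the second only on $B$. Both have $\ell_1$-norm at most $\sigma:=4m/\sqrt q$. By (9),

$$|A_v\cap B_{v'}|=\sum_\rho g_\rho(A)g_\rho(B)\langle\boldsymbol\xi_{\rho v},\boldsymbol\eta_{\rho v'}\rangle.\tag{10}$$

Since $m^2<\ell$, we can choose for each $A$ a plane $\{i\}\times[\ell]^2$ of indices good for $A$. Likewise, choose for each $B$ a plane $[\ell]\times\{i'\}\times[\ell]$ of indices good for $B$. Let $a_\tau(A)$ and $b_\tau(B)$ be their indicators. The planes always share exactly $\ell$ indices. Hence

$$\kappa_{vv'}:=\frac1\ell\sum_\tau a_\tau(A)b_\tau(B)\,1[v(\tau)=v'(\tau)]$$

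equals 1 for $v=v'$, and is at most $2/\ell$ otherwise.

We use the following observation repeatedly.

(∗) *If distinct $v\in\hat A$ and $v'\in\hat B$ agree at an index good for both $A$ and $B$, then $v\notin\hat B$ and $v'\notin\hat A$.*

[Step 3: the decomposition] Below, $v$ ranges over $\hat A$ and $v'$ over $\hat B$. Put $\mu_{vv'}:=\min\{|A_v|,|B_{v'}|\}$, and define

$$M_0:=\min\{|A|,|B|\}-\sum_{v\in\hat A\cap\hat B}\mu_{vv},$$

$$M_1:=\sum_{v,v'}\kappa_{vv'}M(A_v,B_{v'}),\qquad X:=\sum_{v,v'}(\kappa_{vv'}-\delta_{vv'})|A_v\cap B_{v'}|.$$

Then

$$M=M_0+M_1+X-\sum_{v\ne v'}\kappa_{vv'}\mu_{vv'}.\tag{11}$$

To factor $M_1$, expand it over $\tau$ and the common value $v(\tau)=v'(\tau)$. Each of these $q^2$ choices selects at most one block of $A$ and one block of $B$. On subsets of a block of size at most $m$, the matrix $M$ has nonnegative rank at most $2(m+1)rs$: for each column size, split the rows according to whether $M$ is $|A\setminus B|$ or $|B\setminus A|$. Thus $\operatorname{rank}_+(M_1)\le2(m+1)q^2rs\le n'$.

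[Step 4: making $X$ nonnegative] Omit the subscripts $vv'$, and let $e_\rho:=1[v(\rho)=v'(\rho)]$. For every $\rho$,

$$\kappa-\delta=\kappa(1-e_\rho)-(1-\kappa)e_\rho+(e_\rho-\delta).\tag{12}$$

Let $c_\rho:=\kappa(1-e_\rho)+(1-\kappa)e_\rho+(e_\rho-\delta)$, and put

$$Y:=\sigma^2\sum_\rho g_\rho(A)g_\rho(B)\sum_{v,v'}c_\rho .$$

Insert (10) and (12) in $X$. We split each of the three terms of (12) into $q^3$ pieces.

- The first term is split according to the index $\tau$ in $\kappa$ and the values $v(\tau)$ and $v(\rho)$.
- The second is split in the same way, using $1-\kappa=\ell^{-1}\sum_\tau a_\tau(A)b_\tau(B)1[v(\tau)\ne v'(\tau)]$.
- The third is split according to $v\in\mathcal V$.

After multiplication by $g_\rho(A)g_\rho(B)$, each piece is a positive constant times the indicator of a condition on $(A,v)$ times the indicator of a condition on $(B,v')$. In the first case, $v$ and $v'$ have a prescribed value at the good index $\tau$. In the other two, they have a prescribed value at the good index $\rho$. So each piece selects at most one $v$ from $A$ and at most one $v'$ from $B$.

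Consequently, $X+Y$ is a sum of $3q^4$ matrices. Each is supported on a rectangle, where it is a positive multiple of $\sigma^2\pm\langle\boldsymbol\xi,\boldsymbol\eta\rangle$. Here $\boldsymbol\xi$ depends only on $A$, and $\boldsymbol\eta$ only on $B$. The identity

$$\sigma^2\pm\langle\boldsymbol\xi,\boldsymbol\eta\rangle=\sigma(\sigma-\|\boldsymbol\xi\|_1)+\sum_{i=1}^s\Big\{[\xi_i]^+(\sigma\pm\eta_i)+[-\xi_i]^+(\sigma\mp\eta_i)\Big\}$$

gives nonnegative rank at most $2s+1\le3s$. Hence $\operatorname{rank}_+(X+Y)\le9q^4s\le36n'$.

[Step 5: the remainder] We have $c_\rho=0$ for $v=v'$. By (11) and (∗),

$$M-M_1-(X+Y)=M_0-\sum_{v\in\hat A\setminus\hat B,\ v'\in\hat B\setminus\hat A}\gamma_{vv'},$$

where

$$\gamma_{vv'}:=\kappa\mu+\sigma^2\sum_\rho c_\rho\,g_\rho(A)g_\rho(B).$$

For $v\ne v'$, we have $\sum_\rho c_\rho\le\sum_\rho(\kappa+2e_\rho)\le2q/\ell+4\le3q/\ell$. Therefore

$$\kappa\mu+\sigma^2\sum_\rho c_\rho\le\frac{2m}\ell+\frac{48m^2}\ell\le\frac1m.\tag{13}$$

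Write the remainder as

$$\Big\{M_0-\frac1m|\hat A\setminus\hat B|\,|\hat B\setminus\hat A|\Big\}+\sum_{v\in\hat A\setminus\hat B,\ v'\in\hat B\setminus\hat A}\Big(\frac1m-\gamma_{vv'}\Big).$$

In the last sum, fix $v$, $v'$, the two planes, and the sizes $|A_v|$ and $|B_{v'}|$. This gives at most $q^6\ell^2m^2\le q^7$ rectangles, on each of which $\kappa$, $\mu$ and all $c_\rho$ are constant. By (13), $1/m-\gamma_{vv'}$ is there a nonnegative constant plus

$$\sigma^2\sum_\rho c_\rho\Big\{\big(1-g_\rho(A)\big)+g_\rho(A)\big(1-g_\rho(B)\big)\Big\}.$$

The last sum thus has nonnegative rank $O(q^8)$.

For the term in braces, split the matrix into $O(m)$ rectangles, on each of which either $|A|\le|B|$ or $|A|\ge|B|$ holds throughout. In the first case the term equals

$$\sum_{v\in\mathcal V}\Big\{\big[|A_v|-|B_v|\big]^+-1[v\in\hat A\setminus\hat B]\Big\}+\frac1m|\hat A\setminus\hat B|\big(m-|\hat B|+|\hat A\cap\hat B|\big).$$

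Each summand of the sum over $\mathcal V$ is a nonnegative function of $(|A_v|,|B_v|)$. The last product expands into at most $q^3+q^6$ nonnegative rank-one terms. The case $|A|\ge|B|$ is symmetric. The total nonnegative rank is $O(m^2q^3+mq^6)=O(q^8)$.

Altogether, the nonnegative rank is at most $37n'+O(q^8)=37n+O(m^{72})$, because $q=O(m^9)$. □
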